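# The Worst-Case and Smoothed Complexity of Monotonicity in Polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a polytree Bayesian network is monotone, in mode or in distribution, is known to be coNP-complete. We determine exactly where this hardness begins. For mode, it holds already for binary naive Bayes networks. For distribution, it holds under all bounds on the numbers of parents and values, with binary trees as the only exception. We then show that the two concepts separate when the probabilities of a network are slightly perturbed at random. Our main result is an algorithm that decides monotonicity in distribution exactly, and runs in smoothed polynomial time, on polytrees with bounded numbers of parents and values. Under a standard assumption about subset sum, monotonicity in mode has no such algorithm, even on binary trees.

## 1 INTRODUCTION

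A Bayesian network used for diagnosis is usually expected to respect an ordering: worse findings ought not to make a serious disease less plausible. Van der Gaag, Bodlaender and Feelders [12] formalised this expectation as monotonicity in mode and monotonicity in distribution. Their main result is that the associated decision problems, MIM and MID, are $\mathrm{coNP}^{\mathrm{PP}}$-complete in general and coNP-complete for polytrees. Their reduction is written out for MIM. It starts from the hardness of MAP [6], and for polytrees it inherits variables whose number of values grows with the instance. For MID they offer a polynomial-time test that may be inconclusive.

Later work has studied the complexity of reordering values so that a network becomes monotone [4], and has reduced the cost of verification by tailored propagation [9]. A classifier can also be verified after compilation into a decision diagram, but compilation is NP-hard already for naive Bayes networks [10]. Closest to our methods is the work of de Campos [2] on MAP. He proved hardness for binary polytrees by placing a product of probabilities in a quadratic, and he obtained an approximation scheme by rounding sets of messages. We borrow both ideas. Approximating probabilities does not decide monotonicity, however, because the effect of a distant observation is typically exponentially small and its sign is what matters.

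We strengthen the polytree theorem of [12] to the classification below. Here $d\ge1$ bounds the number of parents and $q\ge2$ the number of values of a variable.

| Fixed bounds | MID, worst case | MID, smoothed | MIM, worst case | MIM, smoothed |
|---|---|---|---|---|
| $(d,q)=(1,2)$ | polynomial | polynomial | coNP-complete | hard |
| all other $(d,q)$ | coNP-complete | **polynomial** | coNP-complete | hard |

The last column assumes that random subset sum is hard. We also show that the entry in bold extends neither to trees with unboundedly many values nor to general binary networks, unless $\mathrm{NP}=\mathrm{ZPP}$.

Smoothed analysis is due to Spielman and Teng [11]. From Beier and Vöcking [1] we take its formulation by tail bounds, and the strategy of raising the precision until an answer is certified. We know of no earlier smoothed analysis of monotonicity.

Sections 2 and 3 fix the notation and the problems. Section 4 contains the hardness results and Section 5 the algorithm. Section 6 lists what remains open.

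## 2 BAYESIAN NETWORKS

A Bayesian network consists of an acyclic digraph on $n$ variables and, for each variable, a *table* with one distribution, or *row*, for every assignment to its parents. The values of each variable are totally ordered. Some variables are *observable*, one other variable $C$ is the *output*, and the rest are *intermediate*. Throughout, all table entries are positive rationals, so that all posteriors are defined. The length of the input in bits is denoted by $L$.

The *parameters* of a network are all entries except the last of each row. When a parameter is moved, the last entry of its row compensates.

A *$(d,q)$-polytree* is a network whose underlying undirected graph has no cycles, and whose variables have at most $d$ parents and at most $q$ values. For $d=1$ we speak of a *tree*. The probability of any partial assignment in a polytree can be computed in polynomial time [7].

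## 3 CONCEPTS OF MONOTONICITY AND SMOOTHNESS

Assignments to the observable variables are ordered coordinatewise by $\preceq$.

**Definition 1** ([12]) *A network is* isotone in distribution *if $x\preceq x'$ implies $\Pr(C\le c\mid x')\le\Pr(C\le c\mid x)$ for all $c$. It is* isotone in mode *if $x\preceq x'$ implies that the lowest mode of $\Pr(C\mid x)$ is at most that of $\Pr(C\mid x')$.* MID *and* MIM *are the respective decision problems.*

Both problems are in coNP for polytrees. By transitivity, it suffices to consider pairs in which $x'$ arises from $x$ by raising one variable by one step. Such a pair violates isotonicity in distribution at $c$ exactly if

$$\Delta=\Pr(C\le c,x)\Pr(C>c,x')-\Pr(C\le c,x')\Pr(C>c,x)$$

is negative.

We next consider random networks in which only the parameters are random. We write $\mathbb P$ for probability over the choice of network.

**Definition 2** *Let $\varphi\ge1$.*

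*a. A random network is* $\varphi$-smooth *if each parameter, conditionally on all the others, lies in any given interval of length $s\ge2^{-n}$ with probability at most $\varphi s$.*

*b. A problem is decidable in* smoothed polynomial time *on a class of networks if some algorithm answers correctly on every network of the class and has the following property. For every $\varphi$-smooth random network from the class, of length at most $L$, and every $\delta\in(0,1)$, it halts within time $\mathrm{poly}(L,\varphi,1/\delta)$ with probability at least $1-\delta$.*

For example, let an adversary choose the digraph and, for each parameter, an interval of width $\sigma\ge2^{-n}$, such that all entries stay positive. Draw the parameters independently and uniformly from the multiples of $2^{-2n}$ in these intervals. The result is $O(1/\sigma)$-smooth.

## 4 COMPUTATIONAL COMPLEXITY

### 4.1 THE WORST CASE

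We reduce from PRODUCT PARTITION, which is NP-complete [5]: given integers $a_1,\dots,a_k\ge2$, can they be split into two groups with equal products?

A binary child $X$ of a binary variable $S$ can be given any positive likelihood ratios $r(x)=\Pr(x\mid S=1)/\Pr(x\mid S=0)$ that lie on opposite sides of 1. It suffices to take

$$\Pr(X=1\mid S=0)=\frac{1-r(0)}{r(1)-r(0)}.$$

Let $\gamma=1/(4\prod_i a_i)$. To *attach the instance* to $S$ is to give $S$ observable children $X_1,\dots,X_k$ with ratios $r_i(0)=1/a_i$ and $r_i(1)=a_i$, except that both ratios of $X_1$ are multiplied by $1+\gamma$.

The total ratio $R=\prod_i r_i(x_i)$ increases in each $x_i$. It equals $(1+\gamma)u/v$, where $u$ and $v$ are the products of the two groups defined by $x$. If $u\neq v$, then $|u/v-1|\ge4\gamma$. Hence

$$R=1+\gamma\ \text{ if } u=v,\qquad R\notin[1-3\gamma,\,1+4\gamma]\ \text{ otherwise.}\tag{1}$$

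We build three networks, each with a binary output $C$ and one further binary observable variable $X_0$.

In $\mathcal B_1$, the variable $C$ is a uniform root with the instance attached. It has the child $X_0$, with ratios $r_0(0)=1+\gamma$ and $r_0(1)=1/(1+2\gamma)$.

In $\mathcal B_2$, the variables $X_0$ and $C$ are uniform roots with a common binary child $S$, to which the instance is attached. The probabilities $p_{ab}=\Pr(S=1\mid X_0=a,C=b)$ are

$$p_{00}=\tfrac12,\quad p_{01}=\tfrac34,\quad p_{10}=\tfrac14,\quad p_{11}=\tfrac12-\kappa,\qquad \kappa=\frac{\gamma}{8(1+\gamma)}.$$

In $\mathcal B_3$, a uniform ternary root $H$ has the binary children $X_0$, $S$ and $C$, and the instance is attached to $S$. As functions of $H$, these children take the value 1 with probabilities $(1+f)/2$, $(1+g)/2$ and $(1+h)/2$, respectively, where

$$f=\frac{(-4,5,-1)}{100},\quad g=\frac{(-2,-11,13)}{100}+\kappa' f,\quad h=\frac{(-2,-1,3)}{100},\quad \kappa'=\frac{10\gamma}{50+57\gamma}.$$

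**Lemma 1** *Each of the following holds exactly if the instance has no equal split:*

*a. $\mathcal B_1$ is isotone in mode;*

*b. $\mathcal B_2$ is isotone in distribution;*

*c. $\mathcal B_3$ is isotone in distribution.*

**Proof.** a. The posterior odds of $C=1$ are $R\,r_0(x_0)$, so only $X_0$ can cause a violation. It does so exactly if $1/(1+\gamma)<R\le1+2\gamma$. Now apply (1).

b. Let $t=R-1$. Given $x_1,\dots,x_k$, the probability of $X_0=a,C=b$ is proportional to $1+tp_{ab}$. Since $p_{a1}>p_{a0}$, the odds of $C=1$ increase with $R$. For raising $X_0$, the quantity $\Delta$ has the sign of

$$t\left(\left(\tfrac1{16}-\tfrac\kappa2\right)t-\kappa\right).$$

This is negative exactly if $1<R<1+2\gamma$, and (1) applies.

c. Under the uniform distribution, $f$, $g$, $h$ and $fh$ have mean zero, and

$$\mathrm E[gh]=18\cdot10^{-4},\quad \mathrm E[fg]=-(20-14\kappa')10^{-4},\quad \mathrm E[fgh]=-18\kappa'\,10^{-6}.$$

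Given $X_0$, the distribution of $H$ is $(1\pm f)/3$. Under it, $g$ and $h$ have covariance $\mathrm E[gh]\pm\mathrm E[fgh]>0$. So $S$ and $C$ are positively correlated given $X_0$, and the posterior of $C=1$ increases with $R$.

Given $x_1,\dots,x_k$, the distribution of $H$ is $(1+tg)/3$, now with $t=(R-1)/(R+1)$. For raising $X_0$, the sign of $\Delta$ is that of the covariance of $f$ and $h$ under this distribution:

$$t\,\mathrm E[fgh]-t^2\,\mathrm E[fg]\,\mathrm E[gh]=18\cdot10^{-8}\,t\big((20-14\kappa')t-100\kappa'\big).$$

This is negative exactly if $0<t<\gamma/(1+\gamma)$, that is, if $1<R<1+2\gamma$. Again (1) applies. □

**Theorem 1** *Fix $d\ge1$ and $q\ge2$. On $(d,q)$-polytrees:*

*a.* MIM *is coNP-complete;*

*b.* MID *is in P if $(d,q)=(1,2)$, and coNP-complete otherwise.*

**Proof.** The networks $\mathcal B_1$, $\mathcal B_2$ and $\mathcal B_3$ have bounds $(1,2)$, $(2,2)$ and $(1,3)$, so Lemma 1 gives all hardness claims.

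On binary trees, the multiplication of qualitative signs [13] is exact. Indeed, an observable variable $X$ has no effect on $C$ unless a path without other observable variables joins them. In that case, fix the other observations. The $2\times2$ matrix of joint probabilities of $X$ and $C$ is then a product of positive diagonal matrices and of the tables on the path or their transposes. The sign of $\Delta$ is therefore the product of the signs of the determinants of these tables, whatever the other observations are. □

### 4.2 PERTURBED NETWORKS

Let $\ell=\lceil\alpha k\rceil$ for a rational constant $\alpha>1$. Let $a_1,\dots,a_k$ be independent uniform residues modulo $2^\ell$. In the *uniform* case, $b$ is one more such residue. In the *planted* case, $b$ is the sum of a random subset of the $a_i$.

The *subset-sum assumption* states that, for some $\alpha>1$, no randomised polynomial-time algorithm distinguishes the two cases with constant advantage. Impagliazzo and Naor [3] proved that it holds if the subset-sum function of this length is one-way.

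**Theorem 2** *Under the subset-sum assumption,* MIM *is not decidable in smoothed polynomial time on binary trees.*

**Proof.** Let $M=2^\ell$. Draw $e_0,\dots,e_k$ and $y_1,\dots,y_k$ independently and uniformly from $[0,1)$. With braces denoting fractional parts, put

$$u_i=(a_i+e_i)/M,\qquad v=(b+e_0)/M,\qquad y_i'=1+\{y_i+u_i\}.$$

The root $C$ gets observable children $X_1,\dots,X_k$. The log-odds of $X_i=1$ are $y_i/k$ given $C=0$, and $y_i'/k$ given $C=1$. The log-likelihood ratio of $x=(x_1,\dots,x_k)$ is then $(K+\sum_i w_ix_i)/k$. Here $w_i=y_i'-y_i\in(0,2)$, and $K\in(-2k,0)$ depends only on the $y_i$ and $y_i'$.

For each integer $j$ with $|j|\le2k+2$ we build one network, in which $C$ has prior log-odds $y_0/k$ with $y_0=j+\{-v-K\}$. The posterior log-odds $O_x$ of $C$ given $x$ satisfy

$$kO_x=y_0+K+\sum_i w_ix_i\equiv\sum_i u_ix_i-v\pmod 1.$$

We add a chain of $\ell'=\ell-2$ arcs from $C$, through intermediate variables, to an observable variable $X_0$. The two parameters of each arc are drawn independently and uniformly from $[\frac14,\frac14+\frac1{8\ell'}]$ and $[\frac34-\frac1{8\ell'},\frac34]$. They are placed so that the last arc has a negative influence and the others a positive one. Then

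$$2/M\le\Pr(X_0=1\mid C=0)-\Pr(X_0=1\mid C=1)\le4/M,$$

and both probabilities lie in $[\frac14,\frac34]$. So $X_0=0$ raises the log-odds of $C$, and $X_0=1$ lowers them, each by between $2/M$ and $16/M$. Raising any other observable variable raises the log-odds. Thus the network is not isotone in mode if some $|O_x|<1/M$, and it is isotone in mode if all $|O_x|>20/M$.

In the planted case, the planted $x$ has $|O_x|<1/M$ for one of the values of $j$. In the uniform case, for each $j$, the numbers $y_0,y_i,y_i'$ are independent and uniform on unit intervals. The parameters are then independent, with densities $O(k)$. By the randomness of $y_0$, the probability that $|O_x|\le20/M$ for some $j$ and $x$ is $O(k^22^k/M)=o(1)$.

To obtain rational networks, compute the parameters to $3n$ bits and truncate them to $2n$ bits, where $n=k+\ell-1$. This changes all log-odds by $o(1/M)$. In the uniform case, the result agrees with probability $1-o(1)$ with the truncation of the exact parameters. That truncation is $O(k)$-smooth and keeps the influences of $X_1,\dots,X_k$ non-negative.

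Now run a smoothed polynomial algorithm on all these networks, with the time bound for $\delta=k^{-2}$. Answer "uniform" if every run halts and reports isotonicity. This happens with probability $1-o(1)$ in the uniform case, and never in the planted case. □

For MID, hardness survives perturbation on larger classes of networks.

**Theorem 3** *Unless $\mathrm{NP}=\mathrm{ZPP}$,* MID *is not decidable in smoothed polynomial time on either of the following classes:*

*a. trees in which all variables but one are binary;*

*b. binary networks with at most two parents per variable.*

**Proof.** Consider the NP-complete question whether a graph with vertices $1,\dots,k$ and edge set $E$ has a cut of at least $K\le|E|$ edges. Code binary values as $\pm1$, and let

$$p(x)=x_0\Big(\sum_{ij\in E}x_ix_j+2K-|E|-1\Big)+k\sum_{i=1}^kx_i.$$

If there is no such cut, raising any variable increases $p$ by at least 2. If there is one, raising $x_0$ can decrease $p$ by at least 2. We construct networks with $\Pr(C=1\mid x)=(1+p(x)/M)/2$, where $M=O(k^2)$.

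a. Write $c\,p(x)=\sum_{j=1}^M2^{-\deg\chi_j}\chi_j$, where the $\chi_j$ are signed monomials of degree at most 4 in $c,x_0,\dots,x_k$, with repetitions. A root $H$ selects a uniform $j$ and, uniformly, an assignment to the variables of $\chi_j$ with $\chi_j=1$. Each of $C,X_0,\dots,X_k$ is a child of $H$. It takes its assigned value with probability $3/4$, and is uniform if it has none. Then $\Pr(c,x)=2^{-k-2}(1+c\,p(x)/M)$.

The root has at most $8M$ values, and all entries are at least $1/(8M)$. Moving the parameters by a small amount $\sigma$ thus changes each joint probability by a factor $1+O(M^2\sigma)$.

b. Write $p$ as a sum of $M$ signed monomials $\chi_j$. Let the $X_i$ be uniform roots, and compute each $\chi_j$ by deterministic variables with at most two parents. Let $Z_1$ copy $\chi_1$. Let $Z_j$ copy $\chi_j$ with probability $1/j$ and $Z_{j-1}$ otherwise, and let $C=Z_M$. Moving the parameters by $O(\sigma)$, which also allows us to make all entries positive, changes each posterior by $O(n\sigma)$, by coupling.

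In both cases there are intervals of width $\sigma=1/\mathrm{poly}(k)$ such that every network drawn from them is isotone exactly if the cut does not exist. Drawing networks until a smoothed polynomial algorithm halts within its bound for $\delta=1/2$ decides the question without error, in expected polynomial time. □

## 5 DECIDING MONOTONICITY IN DISTRIBUTION

We now fix $d$ and $q$; all implicit constants depend on these two numbers only. Section 5.1 expresses MID through sets of messages. Section 5.2 approximates these sets from the inside and from the outside. Section 5.3 shows that on a smooth network both approximations are likely to give the exact answer. Norms are Euclidean, also for matrices.

### 5.1 SETS OF MESSAGES

A *test* consists of an observable variable $X$, two successive values $a<a'$ of $X$, and a non-maximal value $c$ of $C$. It asks whether $\Delta<0$ for some assignment to the other observable variables. There are $O(n)$ tests, and we fix one.

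Join each table to the variables occurring in it. The resulting graph is a forest. If it has no path from $X$ to $C$ that avoids the other observable variables, then always $\Delta=0$. Otherwise, let the path be

$$X=V_0,\ g_1,\ V_1,\ \dots,\ g_k,\ V_k=C.$$

A node off the path lies *behind* a variable if its route to the path meets that variable. Everything behind an observable variable, including $X$, contributes only a positive factor to $\Delta$ and is discarded.

As in belief propagation [7], each variable off the path sends a probability vector, its *message*, towards the path. An observable variable sends the indicator of its value. Any other variable $V$ starts from the uniform vector $m$ and *absorbs*, one at a time, the adjacent tables $g$ behind it. An absorption replaces $m$ by the normalised pointwise product $m\nu$, where

$$\nu(v)=\sum_r g(v,r)\prod_l m_l(r_l)$$

and the $m_l$ are the messages of the other variables of $g$. We fix an order in which every absorption follows those that supply its inputs.

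Each $V_j$ with $j\ge1$ absorbs its tables off the path in the same way. We write the result as a positive diagonal matrix $D_j$. Summing $g_j$ against the messages of its variables off the path gives a matrix $T_j$, with rows indexed by $V_j$ and columns by $V_{j-1}$. These messages, together with $D_j$, are the *side messages* of $g_j$. Now $\Delta$ is a positive multiple of

$$\det\big(U_*^{\mathsf T}D_kT_k\cdots D_1T_1W_0\big),\tag{2}$$

where the columns of $W_0$ are the indicators of $a$ and $a'$, and those of $U_*$ are the indicators of $C\le c$ and $C>c$.

A *frame* is a matrix with two orthonormal columns, the first of which is non-negative. Let $[Z]$ denote the Gram–Schmidt orthonormalisation of a two-column matrix $Z$ of rank two. Replacing $Z$ by $[Z]$ preserves the sign of every determinant $\det(U^{\mathsf T}Z)$. *Step $j$* computes the frame

$$W_j=[D_jT_jW_{j-1}].$$

If the rank drops, then $\Delta=0$ and the step has no result. A violation corresponds to $\det(U_*^{\mathsf T}W_k)<0$.

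Different inputs of an absorption or step depend on disjoint sets of observations. We can therefore decide the test by applying each operation to all combinations of its possible inputs. We call the resulting sets and their elements *exact*.

### 5.2 VERIFYING MONOTONICITY

For positive vectors we use Hilbert's projective distance, and a measure of the distance from uniformity:

$$\rho(m,m')=\max_{u,v}\log\frac{m(u)\,m'(v)}{m(v)\,m'(u)},\qquad \omega(m)=\min\{1,\rho(m,\mathbf 1)\}.$$

For indicators we put $\omega=1$. Up to normalisation, an absorption is multilinear with non-negative coefficients. Changing its positive inputs therefore changes its result, in $\rho$, by at most the sum of the changes.

Let $\varepsilon$ be a negative power of 2 with

$$2^{1/\varepsilon}\ge2^Lq^n.\tag{3}$$

A *cell* of positive probability vectors is given by specifying, for each pair of coordinates, one of two things:

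- that they are equal; or
- which is larger, and an integer $i$ with $|i|\le\varepsilon^{-2}$ such that their ratio $1+t$ satisfies $(1+\varepsilon)^i\le t<(1+\varepsilon)^{i+1}$.

If $t\le t'\le(1+\varepsilon)t$, then $\log\frac{1+t'}{1+t}\le\frac{\varepsilon t}{1+t}\le\varepsilon\min\{1,\log(1+t)\}$. So vectors in the same cell satisfy

$$\rho(m,m')\le\varepsilon\,\omega(m').\tag{4}$$

Every exact result of an absorption lies in a cell. Indeed, let $Q\le2^L$ be the product of all denominators in the network. Computed without normalisation, the coordinates are positive integer multiples of $1/Q$ and at most $q^n$. Thus $1/(Qq^n)\le t\le Qq^n$, and (3) applies.

A cell of frames consists of the frames in one cube of a grid of side $\varepsilon$. There are $\varepsilon^{-O(1)}$ cells of either kind, and they do not depend on the parameters.

We propagate sets in two ways. Both *round* the resulting set after every absorption and after every step but the last.

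- The *inner pass* keeps the first element found in each cell that the set meets.
- The *outer pass* replaces the set by the union of the cells that it meets.

A pass *reports a violation* if its last step can produce a frame with $\det(U_*^{\mathsf T}W_k)<0$.

**Lemma 2** *Both passes take time $\mathrm{poly}(L,1/\varepsilon)$. Moreover:*

*a. The inner sets are contained in the exact sets, and these are contained in the outer sets.*

*b. Every exact side message is within $\rho$-distance $n\varepsilon$ of an inner one, and every outer side message is within $\rho$-distance $n\varepsilon$ of an exact one. Indicators are not rounded.*

**Proof.** Part a follows by induction, since all exact results lie in cells. Part b follows from (4), since errors add up over at most $n$ absorptions.

Each operation has $O(1)$ inputs, so there are $\varepsilon^{-O(1)}$ combinations of input elements or cells with an output cell. The inner pass stores exact rational messages, and stores its frames as rational matrices before orthonormalisation. These have polynomial length.

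Whether given inputs can produce an element of a given cell, or a negative final determinant, is an existential sentence over the reals. It has $O(1)$ variables and $O(1)$ polynomials of degree $O(1)$, with coefficients of length $\mathrm{poly}(L,1/\varepsilon)$. Such sentences are decidable in time polynomial in the length of their coefficients [8]. □

The algorithm starts with the largest $\varepsilon$ that satisfies (3), and repeats the following.

a. If $\varepsilon<2^{-n}$, decide MID by enumerating all assignments.

b. Run both passes for every test.

c. If some inner pass reports a violation, answer "not isotone". If no outer pass reports one, answer "isotone". Otherwise halve $\varepsilon$.

By Lemma 2, the answer is always correct. Each round takes time $\mathrm{poly}(L,1/\varepsilon)$. This includes the enumeration, since there $q^n\le\varepsilon^{-O(1)}$.

### 5.3 THE EFFECT OF ROUNDING

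Rounding errors in frames can be amplified exponentially along the path, so we do not bound their accumulation. We show instead that each rounding is unlikely to change the answer, using the randomness of a table on which the rounded set does not yet depend.

Fix a $\varphi$-smooth random network of length at most $L$, and an $\varepsilon\ge2^{-n}$ satisfying (3). Put $\beta=\varepsilon^{1/16}$. We aim at a failure probability $O(n^5\varphi\beta)$, so we may assume that $n^5\beta$ is below a sufficiently small constant.

A network is *regular* if all its entries are at least $\beta$. Given the other parameters, an entry is below $\beta$ only if one parameter lies in an interval of length $\beta$. The network is therefore regular except with probability $O(n\varphi\beta)$.

Our probabilistic tool is the following lemma. It avoids any union bound over assignments.

**Lemma 3** *Let $2^{-n}\le s_0\le s_1\le1$, and let $\mathcal E$ be a set of networks. Suppose that each network in $\mathcal E$ has a parameter and a direction such that moving the parameter in that direction, by any $s\in[s_0,s_1]$, leads outside $\mathcal E$. Then $\mathbb P(\mathcal E)=O(n\varphi s_0/s_1)$.*

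**Proof.** Split $\mathcal E$ into $O(n)$ parts according to parameter and direction. Take one part and fix all other parameters. No two values of the remaining parameter that belong to this part differ by an amount in $[s_0,s_1]$. Cover $[0,1]$ by at most $2/s_1$ intervals of length $s_1$. In each of them, the values in question lie in an interval of length $s_0$, which has conditional probability at most $\varphi s_0$. □

Consider step $j$, with inputs $W$ and $D$ and matrix $T$. A *continuation* is a frame

$$U=[(D_kT_k\cdots D_{j+1}T_{j+1})^{\mathsf T}U_*]$$

obtained from exact side messages of the later steps. Matrices of lower rank give no violation and are ignored. If the later steps are done exactly, the final determinant has the sign of $\det([DU]^{\mathsf T}TW)$.

We call the step *head-to-head* if $g_j$ is the table of a common child $S$ of $V_{j-1}$ and $V_j$. We then write the message of $S$ as

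$$\lambda=\text{uniform vector}+\tau\mu,\qquad \|\mu\|=1,\quad \textstyle\sum_s\mu(s)=0,\quad 0\le\tau\le1.$$

A uniform $\lambda$ makes $T$ a matrix of rank one, and is ignored. For all other steps we put $\tau=1$. The *margin* of a choice of inputs and a continuation is

$$h=\det\big([DU]^{\mathsf T}TW\big)/\tau .$$

**Lemma 4** *There is a constant $c_1>0$ such that the following hold.*

*a. The margin is $O(1)$-Lipschitz as a function of $[DU]$, $W$, $\tau$, $\mu$ and the remaining side messages. For a head-to-head step, it extends to $\tau=0$, where it is odd in $\mu$.*

*b. As a function of one parameter of $g_j$, the margin is a polynomial of degree at most two with second derivative $O(1)$.*

*c. If the network is regular and $|h|\le c_1\beta$, then for some parameter of $g_j$ the derivative of $h$ has absolute value at least $c_1\beta$.*

**Proof.** Write $\tilde U=[DU]$ and $M=\tilde U^{\mathsf T}TW$.

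For a head-to-head step, $T=T_0+\tau T_\mu$, where all entries of $T_0$ equal the reciprocal of the number of values of $S$, and $T_\mu$ is linear in $\mu$ and in $g_j$. Accordingly $M=M_0+\tau M_\mu$ with $\det M_0=0$. With $\operatorname{cof}$ denoting the cofactor matrix,

$$h=\langle\operatorname{cof}M_0,M_\mu\rangle+\tau\det M_\mu .$$

For either kind of step, $h$ is thus a polynomial of bounded degree, with bounded coefficients, in $O(1)$ bounded quantities. It is quadratic in $g_j$. This gives a and b.

For c, the gradient of $\det M$ with respect to $T$ is $N=\tilde U(\operatorname{cof}M)W^{\mathsf T}$. All entries of $T$ are at least $\beta$, and the first columns of $\tilde U$ and $W$ are non-negative unit vectors. Hence

$$\|N\|=\|M\|\ge M_{11}\ge\beta .$$

As $g_j$ has $O(1)$ parameters, it suffices to find a direction of change for $g_j$, of norm $O(1)$ and preserving the row sums, in which $h$ has derivative $\Omega(\beta)$.

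For a head-to-head step, change $\Pr(s\mid v,v',r)$ at rate $\mu(s)N(v',v)/\|N\|$, for all assignments $r$ to the other parents. Then $T$ changes at rate $\tau N/\|N\|$, and $h$ at rate $\|N\|$.

Next let $g_j$ be the table of $V_j$, so that the columns of $T$ sum to 1. Write $N=\mathbf 1\zeta^{\mathsf T}+N_0$, where the columns of $N_0$ sum to 0. Let $w$ be the first column of $W$. The vector $y=Tw$ is non-negative, with sum at least 1, and

$$\zeta\,(\mathbf 1^{\mathsf T}y)+N_0^{\mathsf T}y=N^{\mathsf T}Tw=(\det M)\,w=hw .$$

Therefore $\|\zeta\|\le|h|+\|N_0\|$, and $\beta\le\|N\|\le\sqrt q\,(|h|+\|N_0\|)+\|N_0\|$. For small $c_1$ this gives $\|N_0\|=\Omega(\beta)$. Changing $\Pr(v'\mid v,r)$ at rate $N_0(v',v)/\|N_0\|$, for all $r$, changes $h$ at rate $\|N_0\|$.

If $g_j$ is the table of $V_{j-1}$, transpose $T$ and exchange $\tilde U$ and $W$. □

Head-to-head steps need more care. Evidence behind $S$ can almost cancel, and then rounding can alter $\mu$ completely. We first show that a rounding error can be traded for a small change in a table that is absorbed later. In the next two lemmas, $S$ is the child of a head-to-head step and is not observable. The absorptions *for $S$* are those of the tables behind $S$.

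**Lemma 5** *In a regular network, replace the result of one absorption for $S$ by either of two vectors $m,m'$ from the same cell. Perform the later absorptions without rounding and with the same other inputs, obtaining messages $\lambda,\lambda'$ of $S$. Then at least one of the following holds:*

*a. $\rho(\lambda,\lambda')\le n\varepsilon\,\omega(\lambda')$;*

*b. changing the parameters of one table that is absorbed later for $S$, each by $O(n\varepsilon)$, turns $\lambda'$ into $\lambda$.*

**Proof.** Call a variable *low* if it is $S$ or a non-observable child of a low variable. A low variable $V$ absorbs only tables of its children. For a child $Y$ with message $\lambda_Y$, the absorbed factor is

$$\nu(v)=\sum_yP(y\mid v)\,\lambda_Y(y),$$

where $P$ is the table of $Y$ averaged over the messages of its other parents. The coordinates of $\nu$ are averages of those of $\lambda_Y$, so $\omega(\nu)\le\omega(\lambda_Y)$. From $\frac12\min\{1,t\}\le1-e^{-t}\le\min\{1,t\}$ we obtain, for every message $\lambda_Y$,

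$$\max\lambda_Y-\min\lambda_Y\ge\frac{\omega(\lambda_Y)}{2q},\qquad \lambda_Y(y)-\min\lambda_Y\le\omega(\lambda_Y)\,\lambda_Y(y).\tag{5}$$

Suppose that $\rho(\nu,\nu^*)\le\kappa\,\omega(\lambda_Y)$ with $\kappa\le1$. Then we can *steer* $\nu$ to a multiple of $\nu^*$ by changing the entries of the table of $Y$ by at most $4q\kappa$. To do so, scale $\nu^*$ so that $0\le\nu^*-\nu\le2\kappa\,\omega(\lambda_Y)$. In each row with $V=v$, move the mass

$$\frac{\nu^*(v)-\nu(v)}{\max\lambda_Y-\min\lambda_Y}$$

from a value minimising $\lambda_Y$ to a value maximising it. We use this only with $\kappa=O(n\varepsilon)$, so all entries stay positive. Primes below refer to the computation from $m'$.

Suppose first that the given absorption is not made by a low variable. Then it contributes to the message of one of the other parents in the table of such a child $Y$, and this table is absorbed later. By (4), the two versions of that message are within $\rho$-distance $\varepsilon$. So $|P-P'|\le2\varepsilon P'$, and (5) gives

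$$|\nu(v)-\nu'(v)|=\Big|\sum_y(P-P')(y\mid v)\,\big(\lambda_Y(y)-\min\lambda_Y\big)\Big|\le2\varepsilon\,\omega(\lambda_Y)\,\nu'(v).$$

Steering $\nu'$ to $\nu$ gives b.

Now suppose that the absorption is made by a low variable $V$. Its final message $\lambda_V'$ is proportional to $m'\nu_1\cdots\nu_r$, where $\nu_1,\dots,\nu_r$ are the $r<n$ factors that $V$ absorbs later. By the triangle inequality,

$$\omega(m')\le\omega(\lambda_V')+\omega(\nu_1)+\dots+\omega(\nu_r),$$

so some term on the right is at least $\omega(m')/n$.

If this term is $\omega(\nu_l)$, then by (4) we can steer $\nu_l$ to $\nu_lm/m'$ with $\kappa=n\varepsilon$, which gives b. Otherwise

$$\rho(\lambda_V,\lambda_V')=\rho(m,m')\le n\varepsilon\,\omega(\lambda_V').$$

For $V=S$ this is a. For $V\ne S$, the table of $V$ is absorbed later by a low parent. The two factors $\nu,\nu'$ that it produces satisfy $\rho(\nu,\nu')\le n\varepsilon\,\omega(\lambda'_V)$, and steering $\nu'$ to $\nu$ gives b. □

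If evidence nearly cancels, a small move of one parameter can push $\mu$ in either of two opposite directions. As the margin is odd in $\mu$ at $\tau=0$, it cannot be substantially positive in both. The next lemma makes this precise.

Let $F(\tau,\mu)$ be an $O(1)$-Lipschitz function with

$$\min\{F(0,\mu),F(0,-\mu)\}\le0\quad\text{for all }\mu.\tag{6}$$

It may depend on the network, but not on the tables behind $S$. For a set $A$ of messages of $S$, let $F[A]$ be the infimum of $\max\{0,F\}$ over the non-uniform members of $A$, with $\inf\varnothing=\infty$.

To treat both passes at once, we use the following names. For the inner pass, an exact set of side messages is *large* and the computed set is *small*. For the outer pass, the computed set is large and the exact set is small.

**Lemma 6** *Let $A^+$ and $A^-$ be the large and the small set of messages of $S$. Outside an event of probability $O(n^2\varphi\beta^4)$, every regular network satisfies*

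$$F[A^-]\le F[A^+]+O(n^2\beta^3).$$

**Proof.** Let $A_t$ be the set of messages of $S$ obtained when only the first $t$ absorptions for $S$ are rounded. These sets lead from the exact set to the computed one.

The computations of $A_{t-1}$ and $A_t$ differ only in the set used as the result of absorption $t$. Name these two results $J$ and $J'$, where $J$ is the unrounded set in the inner pass and the rounded set in the outer pass. Then every element of $J$ shares a cell with an element of $J'$. Let $A$ and $A'$ be the corresponding sets of messages of $S$.

Put $\xi=c_2n\beta^3$ for a large constant $c_2$. Let $\mathcal E$ be the set of regular networks with $F[A']>F[A]+2\xi$. It suffices to prove $\mathbb P(\mathcal E)=O(n\varphi\beta^4)$ and to sum over $t$.

For a network in $\mathcal E$, choose a non-uniform $\lambda\in A$ at which $F\le F[A]+\xi$. It arises from some $m\in J$. Replacing $m$ by an $m'\in J'$ from the same cell gives some $\lambda'\in A'$. By the definition of $\mathcal E$, the following statement is false:

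$(*)$ $\lambda'$ is non-uniform, and its pair $(\tau',\mu')$ is within $O(n\beta^4)$ of the pair of $\lambda$.

In case a of Lemma 5, the first inequality of (5) gives $\|\lambda-\lambda'\|=O(n\varepsilon\tau')$, which implies $(*)$. So case b holds, for some table $g$.

Regard $\lambda'$ as a function $\Lambda$ of $g$, with all normalising constants frozen at their present values. Then $\Lambda$ is linear in the entries of $g$, with non-negative coefficients. By regularity, each coefficient in $\Lambda(s)$ is at most $\lambda'(s)/\beta$. So the derivative of $\Lambda$ with respect to any parameter has $\ell_1$-norm at most $1/\beta$.

Let $z$ be the orthogonal projection of $\Lambda$ onto the vectors with sum zero. It is affine in the parameters of $g$, and its present value is $\tau'\mu'$. Let $b$ be a partial derivative of $z$ of largest norm, so that $\|b\|\le1/\beta$.

Suppose that $\|z\|\ge\beta^{12}\|b\|$. Then the change of $O(n\beta^{16})$ that produces $\lambda$ alters $z$ by $O(n\beta^4)\|z\|$, and the sum of the coordinates of $\Lambda$ by $O(n\beta^{15})$. As $\lambda$ is non-uniform, $z\neq0$, and $(*)$ follows. We conclude that $\|z\|<\beta^{12}\|b\|$.

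Now move the parameter belonging to $b$ by $\pm s$, with $s\in[\beta^8,\beta^4]$. Then $z$ becomes $z\pm sb$. The resulting message is non-uniform, with

$$\tau=O(\beta^3),\qquad \mu=\pm b/\|b\|+O(\beta^4).$$

By (6), for one of the two signs we have $F\le\xi$ at this message, for all such $s$.

The move affects neither $F$ nor the sets produced by the first $t$ absorptions, since $g$ is absorbed later. So this message belongs to the set $A'$ of the moved network. That network has $F[A']\le\xi$ and lies outside $\mathcal E$. Lemma 3 gives the required bound. □

**Lemma 7** *For a fixed test, each pass reports a violation exactly if one exists, except with probability $O(n^4\varphi\beta)$.*

**Proof.** For $0\le j\le k$, let $\mathcal H_j$ be the computation that rounds as the pass does in computing the side messages of $g_1,\dots,g_j$ and after steps $1,\dots,j-1$, and nowhere else. Then $\mathcal H_0$ is exact and $\mathcal H_k$ is the pass. It suffices to show that the regular networks on which $\mathcal H_{j-1}$ and $\mathcal H_j$ disagree have probability $O(n^3\varphi\beta)$.

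These two computations differ only in the sets of inputs of step $j$. The sets of one contain those of the other, and we extend the names large and small to the sets of frames accordingly. Let $\Phi^+$ and $\Phi^-$ be the infima of the margin over all continuations and over the large and the small inputs, respectively. Each computation reports a violation exactly if its infimum is negative. A disagreement therefore means

$$\Phi^+<0\le\Phi^-.$$

Every large frame is within $O(\varepsilon)$ of a small one. By Lemma 2b, every large side message is within $\rho$-distance $n\varepsilon$ of a small one. In particular, $D$ is replaced by $ED$ with $E=I+O(n\varepsilon)$, and

$$[EDU]=[E[DU]]=[DU]+O(n\varepsilon).$$

By Lemma 4a, replacing large inputs by small ones thus raises the infimum by $O(n\varepsilon)$. The one exception is the message of a non-observable child $S$ in a head-to-head step.

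For that message, let $F(\tau,\mu)$ be the infimum of the margin over all continuations and the small sets of the other inputs. If one of these sets is empty, there is no disagreement and we put $F=0$. The function $F$ does not depend on the tables behind $S$. By Lemma 4a, it is $O(1)$-Lipschitz and satisfies (6). Moreover, $\Phi^+<0$ implies $F[A^+]=O(n\varepsilon)$ and $\Phi^-\le F[A^-]$, so Lemma 6 applies.

In all cases, outside an event of probability $O(n^2\varphi\beta^4)$, a disagreement on a regular network implies

$$0\le\Phi^-\le\eta,\qquad\eta=c_3n^2\beta^3,$$

for a large constant $c_3$. Let $\mathcal E$ be the set of regular networks satisfying these inequalities.

For a network in $\mathcal E$, choose small inputs and a continuation with $0\le h\le2\eta$; note that $2\eta\le c_1\beta$. By Lemma 4b and c, there is a constant $c_4\in(0,1]$ such that moving a suitable parameter of $g_j$ in a suitable direction, by $s\le c_4\beta$, makes the margin at most $2\eta-c_1\beta s/2$. This is negative for $s\ge8\eta/(c_1\beta)$.

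Neither the sets of inputs nor the continuations depend on $g_j$. So the moved network has $\Phi^-<0$ and lies outside $\mathcal E$. Lemma 3 gives

$$\mathbb P(\mathcal E)=O(n\varphi\eta/\beta^2)=O(n^3\varphi\beta).\qquad\square$$

We arrive at our main result.

**Theorem 4** *For all fixed $d$ and $q$,* MID *is decidable in smoothed polynomial time on $(d,q)$-polytrees.*

**Proof.** The algorithm of Section 5.2 is always correct. By Lemma 7, summed over the $O(n)$ tests, a round with $\varepsilon\ge2^{-n}$ satisfying (3) is inconclusive with probability $O(n^5\varphi\,\varepsilon^{1/16})$. A round with $\varepsilon<2^{-n}$ is always conclusive.

So, with probability at least $1-\delta$, the algorithm halts no later than a round with

$$1/\varepsilon=O\big(L+(n^5\varphi/\delta)^{16}\big).$$

The time spent up to that round is $\mathrm{poly}(L,\varphi,1/\delta)$. □

## 6 CONCLUSIONS

The coNP-completeness of monotonicity for polytrees does not need large variables or large tables. The two concepts of monotonicity are nevertheless hard in different ways. For bounded tables, the hardness of MID disappears under inverse-polynomial noise in the parameters, whereas under the subset-sum assumption that of MIM persists on binary trees. Our algorithm for MID always reaches a verdict. If an assignment is stored with each inner element, it also returns a violating pair of observations.

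The degree of our polynomial bound is large and grows with $d$ and $q$, and we make no claim of practical efficiency. We leave open whether Theorem 4 extends to all networks with bounded treewidth and bounded numbers of values, and to perturbations that keep zero entries fixed.
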